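# Optimal Perplexity Exponents for Nonnegative Low-Rank Approximation of PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case price of approximating a PCFG with $m$ nonterminals by a PCFG whose rule tensor has nonnegative rank $m^2/K$, for large $m$ and $1\le K\le 2^{(\log m)^{1/3}}$. Per-word perplexity grows by a factor of $\Theta(K)$ for labelled trees, $\Theta(K^{2/3})$ for unlabelled bracketings, and $\Theta(K^{5/9})$ for sentences. The upper bounds hold for all $K\le m/17$. The lower bounds allow the approximating grammar any number of nonterminals.

## 1 Introduction

Low-rank decomposition is a standard way to trade accuracy for speed in parsing with probabilistic context-free grammars (PCFGs). Cohen et al. (2013) show that, given $m$ nonterminals and a rule tensor of rank $r$, the inside-outside algorithm takes time $\mathcal O(rN^3+rmN^2)$ on $N$ words. Rank $m^2$ is always enough, and the savings come from approximating at a smaller rank.

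The known guarantees for this step are conditional. Cohen et al. (2013) require Frobenius error at most $\epsilon\nu/(2Nm)$, where $\nu$ is the smallest rule probability and $\epsilon$ is the target error. The bound of Cohen and Collins (2012) for latent-variable PCFGs also assumes an accurate decomposition, and that of Rabusseau et al. (2016) needs small discarded singular values. They do not say what a given rank can achieve on an arbitrary grammar.

Low-rank grammars are now also trained directly and compared by perplexity (Yang et al., 2021; Chiu et al., 2021; Yang et al., 2022). Separations between low-rank models are given by Glasser et al. (2019) and Chiu et al. (2021), but these concern exact representation.

In this paper we give an unconditional guarantee and show that its exponent cannot be improved. We study nonnegative decompositions, the kind computed by the method of Chi and Kolda (2011) in the experiments of Cohen et al. (2013). For $1\le K\le m/17$, every PCFG has an approximation of rank $m^2/K$ that multiplies per-word perplexity by $\mathcal O(K^\gamma)$. The exponent depends on what is observed:

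| Observation | labelled tree | bracketing | sentence |
|---|---|---|---|
| $\gamma$ | $1$ | $2/3$ | $5/9$ |

A single unambiguous grammar, built from random Latin squares, forces all three exponents. The bounds match up to a constant factor for $K\le 2^{(\log m)^{1/3}}$, and up to $o(1)$ in the exponent for unbounded $K=m^{o(1)}$. In particular, changing the constituent structure can beat every approximation that keeps it by a power of $K$. For decompositions with negative entries we prove a weaker lower bound, with exponent $1/3$.

## 2 Preliminaries

This section defines the approximation problem. We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and all implied constants are absolute.

### 2.1 PCFGs and Their Rank

A PCFG in Chomsky normal form has root probabilities $\pi_a$, a rule tensor $T_{a,b,c}=p(a\to b\,c\mid a)$ and a lexical matrix $Q_{a,x}=p(a\to x\mid a)$. Its $m$ nonterminals include the preterminals, and its vocabulary is any finite set. Unless stated otherwise, the **rank** of a PCFG is the least $r$ such that
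$$T=\sum_{z=1}^r u_z\otimes v_z\otimes w_z\tag{1}$$
with nonnegative vectors $u_z,v_z,w_z$.

The **shape** of a derivation is its binary tree, without nonterminals or words. A **bracketing** is a sentence together with a shape.

### 2.2 Approximation Loss

Fix one of the three kinds of observation, and let $\gamma$ be its exponent in the table above. Let $p$ be the distribution of observations under a PCFG with finite expected derivation size. Let $q$ be their distribution under a second PCFG with the same vocabulary. The **loss** is
$$D(p\,\|\,q)\,/\,\mathbb E_p[N],$$
where $D$ is KL divergence and $N$ is sentence length. It is the logarithm of the ratio of the per-word perplexities of $q$ and $p$, on data drawn from $p$.

We let $\Lambda(m,r)$ be the supremum, over PCFGs with at most $m$ nonterminals, of the infimum of the loss over PCFGs of rank at most $r$. The latter may have any number of nonterminals. Throughout, $K=m^2/r$.

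We use two standard consequences of the chain rule and data processing. For distributions $P,q$ and any event $B$,
$$P(B)\log(1/q(B))\le D(P\|q)+1.\tag{2}$$
If $Y$ and $Y'$ are independent given $Z$ under $q$, then
$$I_P(Y;Y'\mid Z)\le D(P\|q).\tag{3}$$

### 2.3 Latent Tree Models

A **cubic tree** is an unrooted tree whose internal vertices have degree three. A **latent tree model** with $r$ states has a variable $Z_v\in[r]$ at each internal vertex of a cubic tree, and a word $Z_v=X_v$ at each leaf. Given an internal variable $Z_v$, the three branches at $v$ are independent.

A PCFG of rank $r$, conditioned on a shape with at least three leaves, gives such a model. To see this, substitute Eq. 1 at each node and sum out the nonterminals. This leaves one index $z$ per node, with nonnegative factors along the edges. Finally, sum out the index at the root. This is the rank-space view of Yang et al. (2022).

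## 3 Approximation by Averaging

In this section we prove the upper bounds. The basic operation is averaging over classes of nonterminals. Such classes are familiar from coarse-to-fine parsing (Charniak et al., 2006), and Montúfar et al. (2013) use partitions to bound worst-case divergence. Our task is to average on as few edges of a tree as possible.

### 3.1 Choosing the Edges

A shape with $N$ leaves has $N-1$ binary nodes, which we simply call nodes. We add an edge above the root, so that every node touches three edges.

**Definition 1** *A plan consists of disjoint parent–child pairs of nodes and a set of marked edges. Every unpaired node must touch a marked edge. Every pair must have at least two marks among its four outer edges. The cost of a plan is the number of marks.*

**Lemma 1** *Every shape has a plan without pairs of cost at most $2N/3$, and a plan of cost at most $5N/9$.*

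**Proof:** Let $j=N-1$. We prove the bounds $(2j+1)/3$ and $(5j+4)/9$ by induction, each time serving a subtree and replacing it by a leaf. The cases $j\le1$ are clear.

For the first bound, take the parent of a deepest node. Its subtree has two or three nodes, which are served by one or two marks respectively.

For the second bound, call a node with two leaf children a *cherry*. A *comb* is a cherry, or a node whose children are a cherry and a comb. A subtree is *open* if it is a cherry, or a node whose children are two combs. Every comb is open, and an open subtree that is not a comb has at least seven nodes.

An open subtree together with its parent node forms a path $u_0,\dots,u_i$ with one extra node attached to each of $u_1,\dots,u_{i-1}$. For a cherry, $i=1$. Otherwise the path joins the bottoms of the two combs. Mark the path, and pair each interior node with its extra node. This serves $2i$ nodes with $i$ marks.

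It follows that an open subtree with $d$ nodes can be served alone with $(d+1)/2$ marks: serve its root together with one comb, and recurse on the other. This settles the case where the whole shape is open, since $(j+1)/2\le(5j+4)/9$.

Otherwise, take a minimal subtree that has $d\ge1$ nodes and is not open. If one child is a leaf, the other is open, and $d/2$ marks suffice. If neither is a leaf, both are open and one is not a comb, so $d\ge9$. Serve the root with one child, and the other child alone. This takes $(d+1)/2\le5d/9$ marks. ■

### 3.2 The Approximate Grammar

**Theorem 1** *There is a constant $C$ with the following property. Let $17m\le r\le m^2$. For each kind of observation and each PCFG with $m$ nonterminals, there is a PCFG of rank at most $r$ such that*
$$q(o)\ge (CK^\gamma)^{-N}p(o)$$
*for every observation $o$ with $N$ words. Hence $\Lambda(m,r)\le\gamma\log K+\mathcal O(1)$. For labelled trees and bracketings, no new nonterminals are needed.*

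**Proof:** We begin with sentences. Partition the nonterminals into $k=\lfloor r/(17m)\rfloor$ classes of size at most $s=\lceil m/k\rceil=\mathcal O(K)$. Let $A$ be the matrix that averages within classes. Then $A^2=A$, and $A\ge \mathrm{Id}/s$ entrywise.

Applying $A$ to one of the three modes of $T$ gives three tensors. Each has rank at most $km$, with one term for each choice of a class in the averaged mode and an index in a second mode.

A parent–child pair defines a tensor $M(a;b,c,d)$, by summing out the nonterminal on its inner edge. There are two orientations of the pair and six ways to apply $A$ to two modes, giving twelve tensors. In each of them, one of the adjacent pairs $(b,c)$ and $(c,d)$ contains exactly one averaged mode. We make that pair a constituent, whether or not it was one before.

For each class $F$ and nonterminal $c$, add new nonterminals with rules $\langle F,c\rangle\to b\,c$ and $\langle c,F\rangle\to c\,b$, where $b$ is uniform in $F$. These rules have total rank at most $2km$. Suppose the chosen pair is $(b,c)$ with $b$ averaged; the other cases are symmetric. The averaged tensor $M$ is reproduced by the rules
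$$a\to\langle F,c\rangle\ d\qquad\text{with weight }\sum_{b\in F}M(a;b,c,d).$$
One of the modes $a,d$ is averaged, so these rules have rank at most $km$.

We now have fifteen tensors rewriting the original nonterminals, and the total rank is at most $17km\le r$. Each of the fifteen gives every nonterminal mass at most one. Multiply them and $Q$ by $1/50$, add the tensors, and give the remaining mass to an arbitrary word. The result is a PCFG. Its expected derivation size is finite, since an original nonterminal produces at most $(3\cdot2+12\cdot3)/50<1$ original nonterminals on average.

Fix a shape and a plan for it. Choose one marked edge for each unpaired node and two for each pair, and use the corresponding tensors. Apart from scaling, the resulting derivations compute the original probability of the bracketing with $A$ or $A^2=A$ inserted on some marked edges. Their total weight is therefore at least $50^{-2N}s^{-\mathrm{cost}}$ times that probability.

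The new shape and the choice of tensors determine the original shape. Different original shapes thus account for different terms of $q$. Summing over shapes and using Lemma 1 proves the claim for sentences.

For bracketings, use only the first three tensors and plans without pairs. For labelled trees, use $\lfloor\sqrt r\rfloor$ classes of nearly equal size and average both children. This tensor has rank at most $r$ and is entrywise at least $T/(16K)$. Scale it as before. ■

## 4 Latin Squares

This section constructs the rule tables for the lower bound. A **Latin square** is a set $L\subseteq[n]^3$ in which any values of two coordinates extend to exactly one triple. We write $b\circ c=a$ for $(a,b,c)\in L$. A group table would not serve our purpose, because associativity lets a grammar rebracket freely.

We use a theorem of Jain and Pham (2022) and Keevash (2022). There is a constant $C_0$ such that, for all large $n$, some distribution on Latin squares satisfies
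$$\Pr[S\subseteq L]\le (C_0/n)^{|S|}\quad\text{for all }S\subseteq[n]^3.\tag{4}$$
Box counts as in (a) below were studied by Linial and Luria (2016). Repeated patterns as in (b) were used by Gowers and Long (2020) to measure associativity.

**Lemma 2** *For large $n$, there are Latin squares $L_1,\dots,L_9$ with the following properties, under every ordering of their coordinates.*

*(a) For $k\le n^{1/4}$, a box with sides of size at most $k$ contains at most $8k$ triples of $L_i$.*

*(b) In each square, for any symbols $(a_{jl})_{j,l\in[2]}$, at most $\sqrt n$ choices of $b_1\ne b_2$ and $c_1\ne c_2$ satisfy $b_j\circ c_l=a_{jl}$ for all $j,l$.*

*(c) Any three permutations of $[n]$, applied coordinatewise, send at most an $n^{-1/7}$ fraction of the triples of $L_i$ to different triples of $L_i$.*

*(d) For two of the squares with distinct indices, with operations $\circ$ and $\circ'$, let*
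$$\Gamma=\{((b,b'),(c,c')) : b\circ c=b'\circ' c'\}.$$
*Any two permutations $\phi,\psi$ of $[n]^2$, applied to the two components, send at most an $n^{-1/7}$ fraction of the elements of $\Gamma$ to different elements of $\Gamma$.*

**Proof:** Draw the squares independently as in Eq. 4. We show that each property fails with probability $o(1)$.

For (a), the failure probability at a given $k$ is at most
$$n^{3k}\binom{k^3}{8k}(C_0/n)^{8k}\le(C_0^8/n)^k,$$
and we sum over $k\ge1$.

For (b), a triple belongs to at most four occurrences of a given pattern. So a failure gives $d=\lceil\sqrt n/16\rceil$ disjoint occurrences. This has probability at most $n^4\binom{n^4}{d}(C_0/n)^{4d}=o(1)$.

For the remaining parts, let $u=\lceil n^{3/2}\rceil$. Given a fixed family of at most $n^3$ two-element sets of triples, the probability that a square contains $u$ disjoint members is at most
$$\binom{n^3}{u}(C_0/n)^{2u}\le2^{-u}.\tag{5}$$

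For (c), pair each moved triple with its image. Each such pair meets at most two others, so a failure gives $u$ disjoint pairs inside the square. Apply Eq. 5 and a union bound over the $(n!)^3$ choices of permutations.

For (d), call the squares $L,L'$. An element of $\Gamma$ specifies a triple of each, and moving the element changes at least one of them. By symmetry we consider changes to the triple of $L$, and condition on $L'$. For arbitrary $y=(b,b')$ and $y'=(c,c')$, put
$$\tau(y,y')=(b'\circ'c',\,b,\,c),\qquad\tau^*(y,y')=\tau(\phi y,\psi y').$$
Let $E$ be the set of $(y,y')$ for which these are two distinct triples of $L$. We must rule out $|E|\ge n^{3-1/7}/2$.

Say that two elements of $E$ conflict if they have a triple in common. Under either $\tau$ or $\tau^*$, a triple has $n$ preimages, no two of which share a component. So an element conflicts with at most $4n$ others, and at most eight of these share a component with it.

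Choose independent uniform subsets $Y,Y'\subseteq[n]^2$ of size $s=\lceil n^{4/3}\rceil$, and put $\rho=s/n^2$. If $|E|\ge n^{3-1/7}/2$, the expected number of elements of $E\cap(Y\times Y')$ with no conflict in that set is at least
$$|E|\rho^2(1-4n\rho^2-8\rho)\ge n^{32/21}/4\ge u.$$
For some $Y,Y'$, therefore, $L$ contains $u$ disjoint sets $\{\tau,\tau^*\}$ from a family of at most $s^2\le n^3$. This family is specified by $Y,Y'$ and the restrictions of $\phi,\psi$ to them, so there are at most $n^{8s}$ possible families. By Eq. 5, the probability is at most $n^{8s}2^{-u}=o(1)$. ■

**Lemma 3** *Let $(a_1,a_2,a_3)$ be a random triple of some $L_i$, confined to a box with sides of size at most $n^{1/4}$. Then*
$$H(a_1)+H(a_2)+H(a_3)\ge2H(a_1,a_2,a_3)-7.$$

**Proof:** For each triple in the support, let $\mu_1\ge\mu_2\ge\mu_3$ be the marginal probabilities of its three coordinates. Any two coordinates determine the triple, so $\sum\mu_1\mu_2\le3$.

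Let $k_\xi$ count the values, over all three coordinates, of probability greater than $\xi$. By Lemma 2(a), at most $8k_\xi$ triples have $\mu_3>\xi$. Integrating over $\xi$ gives $\sum\mu_3\le24$.

By Gibbs' inequality, the joint entropy is at most $\mathbb E\log(3/(\mu_1\mu_2))$ and at most $\mathbb E\log(24/\mu_3)$. Add the two bounds. ■

## 5 Limits on the Quality of Approximation

In this section we prove the lower bounds. We first show that a good approximation can change the tree only by disjoint local rotations. We then show that every vertex of an independent set pays about $\log K$ bits. Throughout, $n$ exceeds a sufficiently large constant.

### 5.1 Sentences Defined by Latin Squares

Let $t$ be a cubic tree with $N\ge3$ leaves. Place one of the nine squares at each internal vertex, with distinct indices at adjacent vertices, and identify its coordinates with the three edges there. A labelling $(a_e)$ of the edges by $[n]$ is **valid** if every internal vertex sees a triple of its square. The labels on the leaf edges then form a valid sentence.

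Any $N-1$ words extend to exactly one valid labelling. Let $p$ be uniform on the $n^{N-1}$ valid sentences. Likewise, for any connected set of internal vertices, all but one of the outgoing labels are independent and uniform under $p$, and they determine the last. For an arbitrary sentence, the words on each side of an edge compute a label for that edge. The sentence is valid exactly when the two labels agree.

Let $t'$ be another cubic tree on the same leaves. An edge of $t'$ is **old** if it splits the leaves as some edge of $t$ does, in which case we identify the two edges. Otherwise it is **new**. We call $t'$ a **rotation** of $t$ if no two new edges meet. This includes $t'=t$.

A tree without vertices of degree two is determined by its splits (Buneman, 1971). For a rotation, contracting the edges that are not shared therefore turns $t$ and $t'$ into the same tree. We call its internal vertices **blocks**. A *single* block is one vertex with three outgoing edges, or *legs*. A *double* block is two adjacent vertices with four legs, which $t$ and $t'$ pair up differently. A set of internal vertices of $t'$ is **independent** if no old edge joins two of its members.

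Let $q$ be a latent tree model on $t'$ with $r\le n^2/2$ states. Let $P$ be any distribution on valid sentences; we will need this generality when we condition on a shape. Put
$$h=\log(n^2/r),\qquad D=D(P\|q),\qquad\kappa=D(P\|p)=(N-1)\log n-H(P).$$
We may assume that $D$ is finite. Extend $P$ to the latent variables by $P(x,z)=P(x)q(z\mid x)$, which leaves $D$ unchanged.

### 5.2 Trees That Are Not Rotations

The next proof uses conditionally independent copies, in the manner of Zhang and Yeung (1998).

**Lemma 4** *If $t'$ is not a rotation of $t$, then $3D+2\kappa\ge\frac12\log n-2$.*

**Proof:** Let $v$ touch two new edges, and write $Z=Z_v$. The branches at $v$ divide the leaves into three sets. Suppose the subtrees of $t$ spanned by these sets were disjoint. Contracting them would leave a path with two edges or a star with three. At least two of the sets would then be cut off by edges of $t$, a contradiction.

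So two of the subtrees meet, and since $t$ is cubic they share an edge. There are thus leaves $b,b'$ in one set and $c,c'$ in another such that an edge of $t$ separates $b,c$ from $b',c'$. Take a leaf $w$ in the third set. Put $Y=(X_b,X_{b'})$ and $Y'=(X_c,X_{c'})$. Let $R$ be the other $N-4$ words, and let $R^-$ be $R$ without $X_w$.

Fixing one coordinate of a Latin square gives a bijection between the other two. For fixed $R$, validity therefore has the form
$$\sigma_0(\sigma_1X_b\circ\sigma_2X_c)=\sigma_3X_{b'}\circ'\sigma_4X_{c'}$$
with permutations $\sigma_i$. This defines an $n$-regular bipartite graph between the values of $Y$ and those of $Y'$.

The graph has at most $3n^{9/2}$ closed walks $(y,y',\tilde y,\tilde y')$. Indeed, at most $2n^4$ of them have $y=\tilde y$ or $y'=\tilde y'$. In the others, $y$ and $\tilde y$ differ in both coordinates, as do $y'$ and $\tilde y'$. There are at most $n^4$ choices for the four first coordinates, and Lemma 2(b) leaves at most $\sqrt n$ for the rest.

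Let $\tilde Y$ be a conditionally independent copy of $Y$ given $(Y',Z,R)$. Then let $\tilde Y'$ be a conditionally independent copy of $Y'$ given $(Y,\tilde Y,R)$. The four variables form a closed walk. With all entropies taken under $P$ and conditioned on $R$,
$$\begin{aligned}
\tfrac92\log n+2&\ge H(Y,Y')+H(\tilde Y\mid Y,Y')+H(Y'\mid Y,\tilde Y)\\
&\ge H(Y,Y')+H(Y\mid Y',Z)+H(Y'\mid Z)-2I(Y;Y'\mid Z)\\
&\ge H(Y,Y')+H(Y,Y'\mid Z)-2D,
\end{aligned}$$
where the last step is Eq. 3.

The definition of $\kappa$ gives $H(Y,Y'\mid R)\ge3\log n-\kappa$. Since the other words determine $X_w$, Eq. 3 also gives
$$H(X_w\mid Z,R^-)=I(X_w;Y,Y'\mid Z,R^-)\le D.$$
Hence $H(Y,Y'\mid Z,R)\ge4\log n-\kappa-\log r-D$. Substitute these two bounds and use $r\le n^2$. ■

### 5.3 Rotations

Here $t'$ is a rotation of $t$. We show that, outside a rare event, nearby latent states determine the true labels. Put $\theta=n^{-1/120}$.

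**Lemma 5** *There are an event $B_1$ with $q(B_1)\le3N\theta$ and a set of sentences $B_2$ with $p(B_2)\le4N\theta$ such that the following hold on the set $U$ of pairs $(x,z)$ that have $x$ valid and avoid $B_1$ and $B_2$.*

*(a) For internal $v$, the value of $Z_v$ leaves at most $1/\theta$ possible labels for each old edge at $v$.*

*(b) The labels on the legs of a double block are determined by the states of its two vertices.*

*(c) The labels on the legs of a single block are determined by the variables at its three neighbours.*

**Proof:** For an internal vertex $v$ and an old edge $e$ at $v$, consider the label computed from the words on the far side of $e$. Let the list $J_{v,e}(z)$ contain the values of this label that have $q$-probability at least $\theta$ given $Z_v=z$. The list has at most $1/\theta$ elements.

Under $q$ and given $Z_v$, the labels computed from the two sides of $e$ are independent. So with probability at most $\theta$ they agree on a value outside the list. Let $B_1$ be the union of these events. This gives (a).

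For each two old edges $e,e'$ at $v$, define a graph on $[n]^2$. Join two points if both lie in $J_{v,e}(z)\times J_{v,e'}(z)$ for some $z$. The degrees sum to at most $r\theta^{-4}$. Call a point *heavy* if its degree exceeds $\theta^{-5}$. Since $(a_e,a_{e'})$ is uniform under $p$, it is heavy with probability at most $\theta$. Put all sentences with a heavy pair into $B_2$.

Greedily colour the edges between points that are not heavy, and view each colour class as an involution of $[n]^2$. Together with the identity, this gives a family of at most $2\theta^{-5}$ permutations. If two elements of $U$ agree on $Z_v$, one of these permutations carries the pair $(a_e,a_{e'})$ of the first to that of the second.

For a double block, choose a permutation from the family of each of its two vertices. By Lemma 2(d), they send the four labels to a different valid labelling of the block with $p$-probability at most $n^{-1/7}$.

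For a single block with legs $e_1,e_2,e_3$, fix a second old edge $e_i'$ at each internal neighbour, and choose a permutation from the corresponding family. Replace $a_{e_i}$ by the first coordinate of the image of $(a_{e_i},a_{e_i'})$. At a leaf neighbour, leave the label unchanged.

Given the labels of this block, the $a_{e_i'}$ are independent and uniform under $p$. The three replacements are therefore independent, with doubly stochastic transition matrices. By Birkhoff's theorem, each is a mixture of permutations of $[n]$. By Lemma 2(c), they produce a different valid triple with probability at most $n^{-1/7}$.

Add to $B_2$ every sentence for which some choice of permutations produces a different valid labelling of some block. Each block contributes probability at most $8\theta^{-15}n^{-1/7}\le\theta$, so $p(B_2)\le4N\theta$. Two elements of $U$ violating (b) or (c) would supply such a choice. ■

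**Lemma 6** *Let $S$ be an independent set. Let $P'$ be any distribution on $U$, and let $\kappa'$ be the divergence of its sentence marginal from $p$. Then*
$$D(P'\|q)\ge|S|(h-7)-8\kappa'.$$

**Proof:** Put $W_v=Z_v$ if $v$ is a leaf or belongs to $S$. Otherwise let $W_v$ consist of $Z_v$ and the variables at its three neighbours. Under $q$, the branches at $v$ are still independent given $W_v$, so the law of $W$ factorizes along $t'$.

On $U$, the label of every old edge $uv$ is a function of $(W_u,W_v)$. This is clear at a leaf. Any other old edge has an endpoint outside $S$, and Lemma 5 applies to the block of that endpoint.

All entropies below are under $P'$. As in Chow and Liu (1968), the factorization of $q$ gives
$$D(P'\|q)\ge\sum_{uv\in t'}H(W_u,W_v)-2\sum_{v\text{ internal}}H(W_v)-H(W).\tag{6}$$
For a block $\beta$, let $W_\beta$ be its variables, $W_\beta^+$ those of the block and its neighbours, and $a_\beta$ the labels on its legs. Write each leg as $e=vu$ with $v\in\beta$. Let $\Sigma$ be the sum of $H(W_u,W_v)$ over the edges between blocks.

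The first two terms of Eq. 6 together equal
$$\sum_\beta\Big[H(W_\beta)+\sum_{e=vu}H(W_u\mid W_v)\Big]-\Sigma.$$
The chain rule along the tree of blocks gives $H(W)\le\sum_\beta H(W_\beta^+)-\Sigma$. Since $(W_u,W_v)$ determines $a_e$,
$$\begin{aligned}
H(W^+_\beta)&\le H(W_\beta,a_\beta)+\sum_{e=vu}H(W_u\mid W_v,a_e)\\
&=H(W_\beta,a_\beta)+\sum_{e=vu}\big[H(W_u\mid W_v)-H(a_e\mid W_v)\big].
\end{aligned}$$
Combining these facts,
$$D(P'\|q)\ge\sum_\beta\Big[\sum_{e=vu}H(a_e\mid W_v)-H(a_\beta\mid W_\beta)\Big].\tag{7}$$

Every bracket is nonnegative. If $\beta$ has $k_\beta$ legs, put $d_\beta=(k_\beta-1)\log n-H(a_\beta)$. Any two of its labels have joint entropy at least $2\log n-d_\beta$. Given one state $Z_v$, they retain entropy at least $h-d_\beta$.

For a single block $v\in S$, Lemmas 3 and 5(a) show that the bracket is at least $H(a_\beta\mid Z_v)-7\ge h-d_\beta-7$. For a double block, the subtracted term vanishes by Lemma 5(b). Each of its vertices in $S$ then contributes at least $h-d_\beta$ through its two legs. It remains to show that $\sum_\beta d_\beta\le4\kappa'$.

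Root the tree of blocks at a leaf. Let $\delta_0$ be $\log n$ minus the entropy of the word there, and put
$$\delta_\beta=(k_\beta-2)\log n-H(a_\beta\mid\text{top label of }\beta)\ge0.$$
The chain rule gives $\delta_0+\sum_\beta\delta_\beta\le\kappa'$. Each lower label of $\beta$ has entropy at least $\log n-\delta_\beta$. Hence $d_\beta\le\delta_\beta+\delta_{\mathrm{parent}(\beta)}$. A block has at most three children, and the claim follows. ■

We now combine the two cases, so $t'$ is again arbitrary.

**Lemma 7** *Let $0\le\alpha\le N$. Suppose that $t'$ either is not a rotation of $t$ or has an independent set of size at least $\alpha$. Then*
$$D\ge\alpha h-\mathcal O\big(N+\kappa+N^2h^2/\log n\big).$$

**Proof:** The claim is trivial unless $D,\kappa\le Nh\le(\log n)/1600$. In that case, Lemma 4 shows that $t'$ is a rotation. Also $N\le\log n$, so $\log(1/(4N\theta))\ge(\log n)/200$. Applying Eq. 2 to $B_1$ and $B_2$ gives
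$$\eta:=1-P(U)\le800Nh/\log n\le1/2.$$
Let $P'$ be $P$ conditioned on $U$. The indicator of $U$ has entropy at most one, so
$$D\ge(1-\eta)D(P'\|q)-1,\qquad\kappa\ge(1-\eta)\kappa'-1.$$
Lemma 6 now gives $D\ge\alpha h-\eta Nh-7N-8\kappa-9$. ■

### 5.4 The Hard Grammar

The worst case in Lemma 1 was a subtree with nine nodes. We use it as a gadget:

```
           1
         /   \
        2     5
      /   \
     3     4
    / \   / \
   6   7 8   9
```

Figure 1: The gadget. Each of the nodes 5 to 9 has two leaf children, which are not shown.

Form a chain of $g$ gadgets by substituting each one for the right leaf of node 5 in the previous one. Add one leaf above the top node. The result is a cubic tree $t_g$ with $9g$ internal vertices and $N=9g+2$ leaves. Each node numbered $i$ carries the square $L_i$.

**Lemma 8** *The tree $t_g$ has an independent set of size $6g$. Every rotation of $t_g$ has one of size $5g$.*

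**Proof:** For the first claim, take nodes $2,5,6,7,8,9$ of every gadget.

For the second, let $M$ be a matching in the forest formed by the internal vertices of the rotation and the old edges between them. Then $M$ contains at most one leg of each single block and at most two legs of each double block. View $M$ as a set of edges of $t_g$. Each of them touches a node numbered 1, 3 or 4, and we count the edges at these three nodes of one gadget.

If $v\in\{1,3,4\}$ is not in a block with node 2, then $M$ has at most one edge at $v$ other than the edge to node 2. If node 2 is a single block, it adds at most one edge, for a total of four. Otherwise it shares a block with one of $1,3,4$. That block contributes at most two edges, and the other two nodes at most one more each.

So $|M|\le4g$. By König's theorem, the forest has an independent set of size $9g-4g$. ■

**Theorem 2** *For all $m$ and all $1\le r\le m^2$, there is an unambiguous PCFG with at most $m$ nonterminals such that, for each kind of observation, every PCFG of rank at most $r$ has loss at least*
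$$\gamma\log K-\mathcal O\left(1+\frac{(\log K)^{3/2}}{(\log 2m)^{1/2}}\right).$$

**Proof:** The claim is trivial for bounded $K$, so assume that $K$, and hence $m$, is large. Put $n=\lfloor(m-1)/10\rfloor$. Then $h=\log K-\mathcal O(1)\ge1$. Put $\ell=\lceil\sqrt{(\log n)/h}\,\rceil$.

The grammar has a start symbol, preterminals $\bar a\to a$, and nonterminals $(i,a)$, for $i\in[9]$ and $a\in[n]$. The start symbol rewrites as $\bar a\ (1,a)$ with $a$ uniform. The symbol $(i,a)$ picks a uniform triple $(a,b,c)\in L_i$ and passes $b,c$ to its children in Figure 1, using preterminals at leaves. At node 5, the right child is $\bar c$ with probability $1/\ell$, and $(1,c)$ otherwise.

The number $g$ of gadgets is geometric, with $\mathbb Eg=\ell$ and $\mathbb Eg^2\le2\ell^2$. Given $g$, the sentence has the uniform distribution $p_g$ on the valid sentences of $t_g$. Each such sentence has exactly one derivation. We claim that in all three cases
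$$D(p\|q)\ge9\gamma\ell h-\mathcal O(\ell+\ell^2h^2/\log n).\tag{8}$$

*Sentences.* Let $q_N$ be $q$ conditioned on length $N=9g+2$. The chain rule gives $D(p\|q)\ge\mathbb E_gD(p_g\|q_N)$. Draw $X$ from $p_g$, and then a shape $\sigma$ from $q(\cdot\mid X)$. Let $P_\sigma$ be the law of $X$ given $\sigma$. Then
$$D(p_g\|q_N)\ge\mathbb E_\sigma D\big(P_\sigma\,\|\,q(\cdot\mid\sigma)\big),\qquad \mathbb E_\sigma D(P_\sigma\|p_g)=I(X;\sigma)\le2N,$$
since there are at most $4^N$ shapes. Each $q(\cdot\mid\sigma)$ is a latent tree model with $r$ states. Apply Lemma 7 with $\alpha=5g$, as Lemma 8 permits, and average over $\sigma$ and $g$.

*Bracketings.* Condition both distributions on the shape. Then apply Lemma 7 with $t'=t_g$, $\kappa=0$ and $\alpha=6g$.

*Labelled trees.* The divergence is at least the sum, over nonterminals, of the expected count times the divergence between the two rule distributions. Each $(i,a)$ has expected count $\ell/n$. Let $f_i(a,b,c)$ be $1/n$ times the probability under $q$ that $(i,a)$ rewrites as its children with labels $b,c$. For $i=5$, add the two forms of the rule.

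The tensor $f_i$ has nonnegative rank at most $r$ and total mass at most one. Once normalized, it is a latent tree model with three leaves. By the log-sum inequality, the symbols $(i,a)$ contribute at least $\ell$ times the divergence of the uniform distribution on $L_i$ from this model. Apply Lemma 7 with $N=3$ and $\alpha=1$, and sum over $i$.

This proves Eq. 8. Dividing by $\mathbb E N=9\ell+2$, the loss is at least $\gamma h-\mathcal O(1+h/\ell+\ell h^2/\log n)$. The choice of $\ell$ completes the proof. ■

Theorems 1 and 2 together give the main result.

**Corollary 1** *For large $m$ and $1\le K\le2^{(\log m)^{1/3}}$, the worst-case perplexity ratio $2^{\Lambda(m,r)}$ is $\Theta(K)$ for labelled trees, $\Theta(K^{2/3})$ for bracketings, and $\Theta(K^{5/9})$ for sentences. If $K\to\infty$ and $K=m^{o(1)}$, the ratio is $K^{\gamma+o(1)}$.*

## 6 Discussion

We close with negative weights and with the scope of the results.

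### 6.1 Negative Weights

The algorithm of Cohen et al. (2013) also accepts decompositions with negative entries. Section 5 does not apply to these, since they do not define latent tree models. A counting argument in the style of Alon et al. (1985) shows that a power of $K$ must still be paid.

We use Warren's (1968) theorem: $k\ge j$ real polynomials of degree at most $d$ in $j$ variables take at most $(4edk/j)^j$ patterns of nonzero signs.

**Theorem 3** *For $K\ge4$, there is a PCFG with at most $m$ nonterminals with the following property. If a grammar with real weights and real tensor rank at most $r$ defines a probability distribution on sentences, its loss on sentences is at least $\frac13\log K-\mathcal O(\log\log K)$.*

**Proof:** Assume that $K$ is large. Put $n=\lfloor(m-1)/2\rfloor$, $R=2r$ and $\lambda=\log(n^2/R)=\log K-\mathcal O(1)$. Three-word sentences have two shapes, so their probabilities under $q$ form a tensor of real rank at most $R$.

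The set $S_q=\{x\in[n]^3:q(x)>\lambda/n^3\}$ has density at most $1/\lambda$. It is described by the signs of $n^3$ cubic polynomials in $3Rn$ variables. Shrinking the tensor slightly makes all these signs nonzero without changing the set. There are thus at most $(4e2^\lambda)^{3Rn}$ such sets.

Let $p$ be the empirical distribution of $\lceil\lambda^4Rn\rceil$ independent uniform triples. It is generated by a PCFG with $2n+1$ nonterminals, which emits the first word and then the other two given the first. By Hoeffding's inequality, a fixed set $S_q$ has $p(S_q)>2/\lambda$ with probability at most $e^{-2\lambda^2Rn}$. Fix a sample for which this happens for no $q$.

The event $B=\operatorname{supp}(p)\setminus S_q$ then has $p(B)\ge1-2/\lambda$ and $q(B)\le2\lambda^52^{-\lambda}$. By Eq. 2, $D(p\|q)\ge\lambda-\mathcal O(\log\lambda)$. Divide by three. ■

We do not know whether negative weights can lower the exponent $5/9$.

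### 6.2 Parsing Time and Scope

For labelled trees and bracketings, Theorem 1 keeps the original nonterminals. The whole bound $\mathcal O(rN^3+rmN^2)$ therefore falls by a factor of $K$ relative to rank $m^2$. For sentences, the construction has $\mathcal O(r)$ nonterminals and the bound is $\mathcal O(rN^3+r^2N^2)$, so only the cubic term is guaranteed to fall.

The lower bounds concern worst-case perplexity rather than $F_1$. The hard grammar has $\Theta(m)$ words and $\Theta(m^2)$ rules, and its tables are obtained by a probabilistic argument. Sparse treebank grammars may compress much better. We have not optimized the constants, and we have not determined the trade-off when $K$ is a fixed positive power of $m$.

## 7 Conclusion

For large $m$ and $K\le2^{(\log m)^{1/3}}$, reducing the nonnegative rank of a PCFG from $m^2$ to $m^2/K$ multiplies worst-case per-word perplexity by $\Theta(K)$, $\Theta(K^{2/3})$ or $\Theta(K^{5/9})$, according to whether labels, brackets or only words are observed. In this range, no nonnegative decomposition method improves on class averaging and local rotations by more than a constant factor in the worst case.

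## References

N. Alon, P. Frankl, and V. Rödl. 1985. Geometrical realization of set systems and probabilistic communication complexity. In *Proceedings of FOCS*.

P. Buneman. 1971. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*.

E. Charniak et al. 2006. Multilevel coarse-to-fine PCFG parsing. In *Proceedings of HLT-NAACL*.

E. C. Chi and T. G. Kolda. 2011. On tensors, sparsity, and nonnegative factorizations. arXiv:1112.2414.

J. T. Chiu, Y. Deng, and A. M. Rush. 2021. Low-rank constraints for fast inference in structured models. In *Proceedings of NeurIPS*.

C. K. Chow and C. N. Liu. 1968. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

S. B. Cohen and M. Collins. 2012. Tensor decomposition for fast parsing with latent-variable PCFGs. In *Proceedings of NIPS*.

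S. B. Cohen, G. Satta, and M. Collins. 2013. Approximate PCFG parsing using tensor decomposition. In *Proceedings of NAACL-HLT*.

I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. 2019. Expressive power of tensor-network factorizations for probabilistic modeling. In *Proceedings of NeurIPS*.

W. T. Gowers and J. Long. 2020. Partial associativity and rough approximate groups. *Geometric and Functional Analysis*, 30.

V. Jain and H. T. Pham. 2022. Optimal thresholds for Latin squares, Steiner triple systems, and edge colorings. arXiv:2212.06109.

P. Keevash. 2022. The optimal edge-colouring threshold. arXiv:2212.04397.

N. Linial and Z. Luria. 2016. Discrepancy of high-dimensional permutations. *Discrete Analysis*.

G. Montúfar, J. Rauh, and N. Ay. 2013. Maximal information divergence from statistical models defined by neural networks. In *Geometric Science of Information*.

G. Rabusseau, B. Balle, and S. B. Cohen. 2016. Low-rank approximation of weighted tree automata. In *Proceedings of AISTATS*.

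H. E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

S. Yang, W. Liu, and K. Tu. 2022. Dynamic programming in rank space: Scaling structured inference with low-rank HMMs and PCFGs. In *Proceedings of NAACL*.

S. Yang, Y. Zhao, and K. Tu. 2021. PCFGs can do better: Inducing probabilistic context-free grammars with many symbols. In *Proceedings of NAACL*.

Z. Zhang and R. W. Yeung. 1998. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44:1440–1452.
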